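# Separating Statistical, Quantum Statistical and Parametrized Oracles under Arbitrary Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Nietner's *evaluation oracle* treats statistical queries (SQ), quantum statistical queries (QSQ) and loss function queries in one formalism. We ask whether this unification can be strengthened to a reduction. Call one oracle an *analog* of another if every learning problem on every subclass has polynomially related cost under the two, where $q$ queries of tolerance $\tau$ cost $q/\tau^2$. We allow any assignment of one state or distribution, of any finite dimension, to each unknown object.

Our first result is that the loss oracle of an unknown $n$-qubit Pauli string, with an ansatz containing the stabilizer states, has no QSQ analog. If an encoding permits loss minimization at polynomial QSQ cost on every commuting set of strings, then it also does so on a set where loss queries cost $2^{n/2}/\mathrm{poly}(n)$. Our second result is that the QSQ oracle of stabilizer states has no SQ analog. If an encoding reveals the signs of stabilizers at polynomial SQ cost, then one query of inverse polynomial tolerance solves a decision problem of QSQ cost $2^n/\mathrm{poly}(n)$. This last exponent is optimal. In contrast, for classes of size $2^{\mathrm{poly}(n)}$, normalized correlational oracles and fidelity losses with unrestricted queries do have classical analogs.

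## 1 Introduction

A classical learner that minimizes an expected loss can be viewed as a statistical algorithm. The unknown function is encoded in a distribution of labelled examples, and each loss evaluation is a statistical query in the sense of Kearns [Kea98]. In variational quantum algorithms the roles are reversed: the learner chooses the state and the unknown is an observable.

Nietner [Nie23] motivates the evaluation oracle by observing that such a loss does not seem to come from any state $\rho_O$ attached to the observable $O$. He then develops lower bounds for general evaluation oracles, extending Feldman's theory [Fel17]. The observation itself is left informal. If a suitable encoding $O\mapsto\rho_O$ existed, perhaps nonlinear and of enormous dimension, the parametrized theory would reduce to the QSQ theory. A suitable encoding of states by distributions would then reduce both to the classical theory.

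We prove that neither reduction exists, using two examples from [Nie23]. Our results are as follows.

1. The Pauli loss oracle has no QSQ analog, and therefore no SQ or multi-copy QSQ analog.
2. The QSQ oracle of qubit stabilizer states has no SQ analog. The lower bound has the optimal exponent.
3. The first result follows from a constraint on all QSQ oracles: learnability transfers from a well-spread family of subclasses to a noticeable part of a random subclass.
4. For classes of size $2^{\mathrm{poly}(n)}$, the four correlational oracles in [Nie23, Table 1] have SQ analogs. Hence, for such classes, the QSQ oracle is the only entry of that table that can fail to have one.

### 1.1 Overview of Formalism

Let $\mathcal S$ be a finite set of sources. An *evaluation oracle* assigns a value $s(\xi)$ to each source $s$ and query $\xi$, and returns it with an adversarial error of at most $\tau\in(0,1]$.

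- The QSQ oracle of states $(\rho_s)$ has values $\mathrm{tr}[O\rho_s]$, for Hermitian $O$ with $\|O\|\le1$.
- The SQ oracle of distributions $(p_s)$ has values $p_s[\phi]=\mathbf E_{\omega\sim p_s}\phi(\omega)$, for $|\phi|\le1$.

Hilbert spaces and sample spaces are finite, but none of our bounds depends on the dimension of an encoding.

A *learning problem* $\mathcal Z$ specifies the valid outputs for each source. *Identifying* $\mathcal A\subseteq\mathcal S$ means outputting $s$ under the promise $s\in\mathcal A$. For disjoint sets, $\mathtt{Dec}(\mathcal A_0,\mathcal A_1)$ asks which of the two contains $s$.

**Definition 1.1: (Cost and Analogs)** The *cost* of a problem is the infimum of $q/\tau^2$ over randomized algorithms that make $q$ queries of tolerance $\tau$ and succeed with probability at least $2/3$, for every source and all valid answers. Two sequences of oracles on the same sets $\mathcal S_n$ are *analogs* if, for every learning problem on every subset of $\mathcal S_n$, each of the two costs is at most a fixed polynomial in $n$ and the other cost.

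Some quantification over subclasses is needed, since matching the cost of one problem amounts to matching one number. An analog preserves which promises about the unknown object make learning efficient.

Our general tool is Theorem 2.3. It concerns families of $k$-element subclasses that estimate averages about as well as pairwise independent samples. If each member can be identified at QSQ cost $K$, and $K\ll\sqrt k$, then a random sample of size $\Theta(\sqrt k/K)$ contains, with probability $\Omega(K^{-2})$, an efficiently identifiable subclass of size $\Omega(\sqrt k/K^3)$.

### 1.2 Overview of Applications

#### 1.2.1 Quantum Statistical Learning

**Related Work:** QSQs were introduced in [AGY20]. The separations in [AGY20, AHS23, NKA26] compare access models for specified encodings, such as classical and quantum examples of one function. The SQ lower bounds for stabilizer states in [GL21] likewise use specified distributions of measurement outcomes. We know of no earlier separation that holds for every encoding.

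Our proof uses contextuality. Karanjai, Wallman and Bartlett [KWB18] derive from it a memory bound for exact simulation of sequential stabilizer measurements. Bankston [Ban22] studies imperfect value assignments for Pauli measurements. We need a bound for a single measurement that is predicted with only a small advantage.

**Our Contribution:** Given a Pauli string $P$ and the promise that $P$ or $-P$ stabilizes the unknown state, one QSQ reveals the sign. Suppose that distributions $(p_s)$ reveal every such sign at SQ cost at most $K$, where $1\le K\le2^{n/4}$. Theorem 5.2 finds a decision problem with
$$\text{SQ cost } O(K)\qquad\text{and}\qquad\text{QSQ cost }\Omega(2^n/K^{5/2}).$$
Learning the entire state has QSQ cost $O(2^n)$, so the factor $2^n$ is optimal.

#### 1.2.2 Parametrized Learning

**Prior Work:** Anschuetz and Kiani [AK22] analyze certain variational tasks through correlational oracles. Nietner [Nie23, Section 8.3.2] shows that minimizing the loss of an unknown Pauli string is exponentially hard, whereas the subclass $\{X,Z\}^{\otimes n}$ is easy. These results leave open whether some family of states has the same easy and hard subclasses.

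**Our Contribution:** On a commuting set of Pauli strings, $n+1$ loss queries suffice. Suppose that states $(\rho_P)$ permit loss minimization on every such set at QSQ cost at most $K$, where $1\le K\le2^{n/10}$. Theorem 6.3 finds a set of strings with
$$\text{QSQ cost } O(n^3K^5)\qquad\text{and}\qquad\text{loss query cost }\Omega\big(2^{n/2}/(nK^3)\big).$$
Both bounds hold for identification and for loss minimization. So an analog fails to exist even if it only has to preserve one of these two tasks.

### 1.3 Discussion and future work

The subclasses that witness our separations depend on the encoding and are not explicit. The results concern queries and say nothing about running time. We attach one state to each source, and do not treat models in which an adversary chooses among several.

Two questions remain. The best exponent in Theorem 6.3 lies between $n/2$ and $n$, and we do not determine it. The witness in Theorem 5.2 is a decision problem, and we do not know whether it can always be an identification problem.

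# Part I: Formalism

## 2 General

### 2.1 Set-Up

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm tr}$ for the operator, Hilbert–Schmidt and trace norms, and $X_+$ for the positive part of $X$. Expectations over finite sets are uniform. The *density* of $U\subseteq\mathcal S$ is $|U|/|\mathcal S|$.

As in [Nie23], $\mathcal Z_t$ is the set of sources for which the output $t$ is valid, and $\mathtt{triv}(\mathcal Z,\mu)=\sup_t\mu(\mathcal Z_t)$. The following bound is [Nie23, Corollary 2.3], which builds on [Fel17].

**Lemma 2.1: (Reference Bound)** *Suppose $q$ queries of tolerance $\tau$ solve $\mathcal Z$. For every distribution $\mu$ on sources and every function $g$ on queries,*
$$q\,\sup_\xi\Pr_{s\sim\mu}\big[|s(\xi)-g(\xi)|>\tau\big]\ge\tfrac23-\mathtt{triv}(\mathcal Z,\mu).\tag{2.1}$$
*Consequently, if $\mathcal Z$ has cost at most $K$, then*
$$K\,\sup_\xi\mathbf E_{s\sim\mu}|s(\xi)-g(\xi)|^2\ge\tfrac23-\mathtt{triv}(\mathcal Z,\mu).\tag{2.2}$$

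*Proof.* Run the algorithm with answers $g(\xi)$. Its output is independent of $s$, so it is valid with probability at most $\mathtt{triv}$. A valid oracle for $s$ can reproduce this run unless one of its queries satisfies $|s(\xi)-g(\xi)|>\tau$. The union bound gives (2.1), and Markov's inequality gives (2.2). ∎

For a decision problem with mass $1/2$ on each side, the right-hand side equals $1/6$.

**Lemma 2.2: (Splitting)** *If $h:U\to[-1,1]$ has variance greater than $\lambda$, then some open interval of length $\sqrt\lambda/2$ has at least a $\lambda/16$ fraction of the values of $h$ on each side.*

*Proof.* For a median $t$,
$$\lambda<\mathbf E(h-t)^2\le\lambda/4+4\Pr\big[|h-t|\ge\sqrt\lambda/2\big].$$
One of the two tails therefore has mass at least $\lambda/16$. Take the interval between $t$ and that tail. ∎

### 2.2 Transfer to Random Subclasses

**Definition 2.1: (Samplers)** A family $\mathcal L$ of $k$-element subsets of $\mathcal S$ is a *sampler* if every source lies in equally many members and, for all $f:\mathcal S\to\mathbb R$,
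$$\mathbf E_{L\in\mathcal L}\big(\mathbf E_{s\in L}f(s)-\mathbf E_{s\in\mathcal S}f(s)\big)^2\le\frac2k\,\mathbf E_{s\in\mathcal S}f(s)^2.\tag{2.3}$$
A problem $\mathcal Z$ is *non-trivial along* $\mathcal L$ if every $U\subseteq\mathcal S$ of density $\delta\ge2500/\sqrt k$ satisfies
$$\mathbf E_L\max_t|\mathcal Z_t\cap L\cap U|\le\tfrac7{12}\,\delta k.\tag{2.4}$$

Summing over coordinates extends (2.3) to functions with values in a Euclidean space. Identification always satisfies (2.4), since the left-hand side is then at most one.

**Theorem 2.3: (Transfer)** *Let $\mathcal Z$ be non-trivial along a sampler $\mathcal L$. Let $(\rho_s)$ be states for which the restriction of $\mathcal Z$ to each $L\in\mathcal L$ has QSQ cost at most $K$, where $K\ge1$. Set*
$$m=\big\lfloor\sqrt k/(10^4K)\big\rfloor,\qquad\eta=(5760K)^{-2},$$
*and assume $m\ge1$. With probability at least $\eta/8$, a list of $m$ independent uniform sources contains a set $\mathcal A$ with $|\mathcal A|\ge\eta m/8$ that can be identified from $O(K\log|\mathcal S|)$ QSQs of tolerance $\Omega\big(1/(K^2\log|\mathcal S|)\big)$.*

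Put $\lambda=1/(24K)$. Call a nonempty $U\subseteq\mathcal S$ *flat* if $\mathbf{Var}_{s\in U}\mathrm{tr}[O\rho_s]\le\lambda$ for every query $O$. We will split most of $\mathcal S$ into flat sets, and show that on each of them many sources admit a test that rarely accepts the others.

The proof needs two lemmas. The first is a variant of the Datta–Renner smoothing lemma [DR09].

**Lemma 2.4: (Hilbert Space Approximation)** *Let $\rho,\sigma$ be states, let $B>0$, and put $d=\mathrm{tr}(\rho-B\sigma)_+$. There is a Hermitian $v$ with $\|v\|_2^2\le4B$ such that every Hermitian $O$ satisfies*
$$\big|\mathrm{tr}[O\rho]-\langle v,\sigma^{1/4}O\sigma^{1/4}\rangle\big|\le3\sqrt d\,\|O\|.$$

*Proof.* Let $\Delta=(\rho-B\sigma)_+$ and form the block row $X=(\sqrt B\sigma^{1/2}\;\;\Delta^{1/2})$. Since $\rho\le XX^\dagger$, applying the pseudoinverse of $X$ to $\rho^{1/2}$ gives a contraction $C$ with $\rho^{1/2}=XC$. Denote its two blocks by $C_1,C_2$, and let $R=\sqrt B\sigma^{1/2}C_1$. Then
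$$\|\rho^{1/2}-R\|_2=\|\Delta^{1/2}C_2\|_2\le\sqrt d\le1.$$
Hence $\|R\|_2\le2$ and $\|\rho-RR^\dagger\|_{\rm tr}\le3\sqrt d$.

Take $v=B\sigma^{1/4}C_1C_1^\dagger\sigma^{1/4}$. The inner product in the statement equals $\mathrm{tr}[ORR^\dagger]$, and $\|v\|_2^2=B\,\mathrm{tr}[C_1C_1^\dagger RR^\dagger]\le4B$. ∎

**Lemma 2.5: (Flat Sets)** *Under the assumptions of Theorem 2.3, let $U$ be flat of density $\delta$. Put $\sigma_U=\mathbf E_{s\in U}\rho_s$ and $B_U=2m\delta$. Then*
$$\bar d:=\mathbf E_{s\in U}\,\mathrm{tr}(\rho_s-B_U\sigma_U)_+\ge\eta.$$

*Proof.* We drop the subscripts $U$. If $B\le1/2$, then $\bar d\ge1-B\ge\eta$. Otherwise $\delta>1/(4m)\ge2500/\sqrt k$, so (2.4) applies.

For each $L$, apply (2.2) to the uniform distribution on $L\cap U$, with reference $\mathrm{tr}[O\sigma]$. We obtain a query $O_L$ for which $y(s,L)=1_U(s)\,\mathrm{tr}[O_L(\rho_s-\sigma)]$ satisfies
$$\sum_{s\in L}y(s,L)^2\ge\frac1K\Big(\tfrac23|L\cap U|-\max_t|\mathcal Z_t\cap L\cap U|\Big).$$
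If $L\cap U$ is empty, take $O_L=0$.

Let $\mathbf E_{\rm in}$ average over $L$ and then over $s\in L$. Let $\mathbf E_{\rm ind}$ average over independent $L$ and $s\in\mathcal S$. In both cases $s$ is uniform on $\mathcal S$. By (2.4) and by flatness, respectively,
$$\mathbf E_{\rm in}\,y^2\ge\frac{\delta}{12K}=2\lambda\delta,\qquad\mathbf E_{\rm ind}\,y^2\le\lambda\delta.\tag{2.5}$$

For $s\in U$ take $v_s$ and $d_s$ from Lemma 2.4, and set both to zero outside $U$. Define
$$w_L=\sigma^{1/4}\big(O_L-\mathrm{tr}[O_L\sigma]I\big)\sigma^{1/4},\qquad z(s,L)=\langle v_s,w_L\rangle.$$
Hölder's inequality gives $\|w_L\|_2\le2$. We have $|y|\le2$ and $|y-z|\le6\sqrt{d_s}\le6$, so $|y^2-z^2|\le60\sqrt{d_s}$. By concavity, replacing $y$ by $z$ changes each expectation in (2.5) by at most $60\delta\sqrt{\bar d}$.

Now write $z^2=\langle v_s\otimes v_s,w_L\otimes w_L\rangle$ and apply (2.3) to $s\mapsto v_s\otimes v_s$. By Cauchy–Schwarz,
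$$\mathbf E_{\rm in}z^2-\mathbf E_{\rm ind}z^2\le4\sqrt{\tfrac2k\,\delta\,(4B)^2}\le\frac{46\,m\delta}{\sqrt k}\le\frac{\lambda\delta}2.$$
Together with (2.5), this gives $\lambda/2\le120\sqrt{\bar d}$. Thus $\bar d\ge(\lambda/240)^2=\eta$. ∎

***Proof of* Theorem 2.3:** We first split $\mathcal S$ along a binary tree. Let $D=\lceil16\ln|\mathcal S|/\lambda\rceil$. Flat nodes are leaves. At any other node $U$, choose a query of variance greater than $\lambda$ and divide the interval from Lemma 2.2 into $2D$ equal open parts. One part contains the values of at most $|U|/(2D)$ sources. Discard these sources, and let the sources on its two sides form the children of $U$.

Each child is nonempty and has size at most $(1-\lambda/16)|U|$, so the depth is at most $D$. Each level discards at most $|\mathcal S|/(2D)$ sources, so the leaves cover at least half of $\mathcal S$. If the unknown source lies in a leaf, then $D$ queries of tolerance $\sqrt\lambda/(10D)$ find that leaf.

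Next we select $\mathcal A$. For $s$ in a leaf $U$, let $\Pi_s$ project onto the support of $(\rho_s-B_U\sigma_U)_+$. Draw $s_1,\dots,s_m$. Whenever $s_i$ lies in a leaf $U$, define
$$g_i=\mathrm{tr}[\Pi_{s_i}\rho_{s_i}]-2\sum_{j\ne i:\ s_j\in U}\mathrm{tr}[\Pi_{s_j}\rho_{s_i}].$$
Independence and Lemma 2.5 give
$$\mathbf E[g_i\mid s_i\in U]=\mathbf E_{s\in U}\,\mathrm{tr}\big[\Pi_s(\rho_s-2(m-1)\delta\sigma_U)\big]\ge\eta,$$
where $\delta$ is the density of $U$.

Call $i$ *good* if $s_i$ lies in a leaf and $g_i\ge\eta/2$. Since $g_i\le1$, each index is good with probability at least $\eta/4$. So with probability at least $\eta/8$ there are at least $\eta m/8$ good indices. Their sources are distinct, because a repeated source has $g_i\le0$. Let $\mathcal A$ be the set of these sources.

To identify $s=s_i\in\mathcal A$, find its leaf $U$ and run a binary search on $\mathcal A\cap U$. When the remaining candidates are split into halves $\mathcal A_0,\mathcal A_1$, put
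$$T_b=\sum_{t\in\mathcal A_b}\Pi_t,\qquad O_b=T_b(I+T_b)^{-1}.$$
Then $0\le O_b\le I$ and $O_b\le T_b$. If $s\in\mathcal A_0$, operator monotonicity of $t/(1+t)$ gives $O_0\ge\Pi_s/2$. Therefore
$$\mathrm{tr}[(O_0-O_1)\rho_s]\ge g_i/2\ge\eta/4.$$
If $s\in\mathcal A_1$, the same quantity is at most $-\eta/4$. One query of tolerance $\eta/5$ thus halves the candidates. ∎

The last two steps adapt random coding for classical-quantum channels [HN03] and the quantum OR test [HLM17].

## 3 Special Case: Correlational Oracles

A *correlational oracle* has values $\langle v_s,w\rangle$. The sources $v_s$ lie in the unit ball of a Euclidean space $\mathbb R^D$, and every $w$ in that ball is a query. This covers $\mathtt{CSQ}$, $\mathtt{QCSQ}$, $\mathtt{QUSQ}$ and $\mathtt{MCSQ}$ with normalized sources and the query domains of [Nie23, Table 1]. Complex values are handled through their real and imaginary parts.

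The next statement is a truncated form of the standard Khintchine embedding of $\ell_2$ into $L_1$.

**Theorem 3.1: (Correlational Oracles Are Statistical)** *Let $R=\sqrt{2\ln(24|\mathcal S|)}$. For every correlational oracle there are distributions $(p_s)$ such that a query of tolerance $\tau$ to either oracle can be answered by one query of tolerance $\tau/(4R)$ to the other.*

*Proof.* Let $G$ be the set of $z\in\{\pm1\}^D$ with $|\langle z,v_s\rangle|\le R$ for all $s$. Hoeffding's inequality gives $\Pr[z\notin G]\le1/12$. For $b\in\{\pm1\}$ define
$$p_s(z,b)=2^{-D-1}\big(1+b\,1_G(z)\langle z,v_s\rangle/R\big).$$
Then $p_s[\phi]$ is a known constant plus $\langle v_s,w_\phi\rangle/R$, where
$$w_\phi=\mathbf E_z\big[1_G(z)\,z\,(\phi(z,1)-\phi(z,-1))/2\big].$$
The vectors $w_\phi$ form a compact convex set with support function $u\mapsto\mathbf E_z[1_G(z)|\langle z,u\rangle|]$.

For a unit vector $u$, the variable $\langle z,u\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbf E|\langle z,u\rangle|\ge1/\sqrt3$. By Cauchy–Schwarz, the support function at $u$ lies between $1/\sqrt3-1/\sqrt{12}>1/4$ and $1$. The set therefore contains the ball of radius $1/4$ and lies in the unit ball. These two inclusions give the two simulations. ∎

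# Part II: Applications

## 4 Preliminaries

Let $n\ge3$, $N=2^n$ and $V=\mathbb F_2^{2n}\setminus\{0\}$. The Hermitian Pauli strings satisfy $P_xP_y=(-1)^{[x,y]}P_yP_x$, where $[\cdot,\cdot]$ is the symplectic form. The matrix $H_{xy}=(-1)^{[x,y]}$ on $\mathbb F_2^{2n}$ satisfies $H^2=N^2I$, so $\|H\|=N$. Functions on $V$ are extended by zero at the origin.

Let $\mathcal L$ be the family of maximal commuting subsets of $V$. Each is an $n$-dimensional subspace with zero removed, so $k=N-1$. The number of them containing $r$ given independent commuting vectors is $\prod_{j=1}^{n-r}(2^j+1)$. A uniform $L$ therefore contains these vectors with probability
$$\pi_r=\prod_{j=0}^{r-1}(2^{-j}N+1)^{-1}.$$

A uniform stabilizer state $s\in\mathrm{Stab}(n)$ is a uniform joint eigenstate of a uniform $L$. The value $\langle P_x\rangle_s=\langle s|P_x|s\rangle$ is $\pm1$ for $x\in L$ and zero for all other $x\in V$. Stabilizer states form a 2-design [KG15], which implies
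$$\mathbf E_s\big(\langle O\rangle_s-\mathrm{tr}[O]/N\big)^2\le\|O\|_2^2/N^2.\tag{4.1}$$

**Lemma 4.1: (Commuting Sets)** *The family $\mathcal L$ is a sampler on $V$.*

*Proof.* Every vector lies in $L$ with probability $\pi_1$. It suffices to check (2.3) for $f$ of mean zero. In that case
$$\sum_{[x,y]=0}f(x)f(y)=\tfrac12f^THf\le\tfrac N2\|f\|_2^2.$$
Hence
$$\mathbf E_L\Big(\sum_{x\in L}f(x)\Big)^2\le\big(\pi_1+\tfrac N2\pi_2\big)\|f\|_2^2\le2\pi_1\|f\|_2^2=2k\,\mathbf E_{x\in V}f(x)^2.$$
Divide by $k^2$. ∎

The next lemma limits how well one assignment of signs to Pauli strings can agree with a random stabilizer state. Related bounds are derived by representation theory in [KZG16]. We give a direct proof.

**Lemma 4.2: (Fourth Moments)** *For $a\in\mathbb R^V$ and $Q=\sum_xa_xP_x$,*
$$\mathbf E_s\langle Q\rangle_s^4\le3\|a\|_4^4/N+14\|a\|_2^4/N^2.$$

*Proof.* Averaging first over the eigenbasis of $L$ gives
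$$\mathbf E_s\langle Q\rangle_s^4=\sum_{x_1,\dots,x_4\in V}a_{x_1}\cdots a_{x_4}\,\frac{\mathrm{tr}[P_{x_1}\cdots P_{x_4}]}N\,\Pr_L[x_1,\dots,x_4\in L].$$
Only commuting quadruples with sum zero contribute. Such a quadruple either consists of two equal pairs or has rank three. The paired terms are nonnegative, and their total is at most
$$3\,\mathbf E_L\Big(\sum_{x\in L}a_x^2\Big)^2\le3\pi_1\|a\|_4^4+3\pi_2\|a\|_2^4.$$
The terms of rank three total at most $\pi_3T$, where $T$ is the sum over all commuting zero-sum quadruples with the probability factor omitted.

Write $P_xP_{x+u}=\theta(x,u)P_u$. The phase $\theta(x,u)$ is real if $[x,u]=0$ and imaginary otherwise. Put $b_u(x)=a_xa_{x+u}\,\mathrm{Re}\,\theta(x,u)$. The quadruple $(x,x+u,y,y+u)$ commutes exactly when $[x,u]=[y,u]=[x,y]=0$. Therefore
$$T=\sum_u\sum_{[x,y]=0}b_u(x)b_u(y)=\frac12\sum_u\Big(\sum_xb_u(x)\Big)^2+\frac12\sum_ub_u^THb_u.$$
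Since $Q^2$ is Hermitian, its Pauli coefficients are $\sum_xb_u(x)$. The first sum over $u$ thus equals $\mathrm{tr}[Q^4]/N\le\mathrm{tr}[Q^2]^2/N=N\|a\|_2^4$. The second is at most $N\sum_u\|b_u\|_2^2\le N\|a\|_2^4$.

So $T\le N\|a\|_2^4$. The claim follows from $\pi_1\le1/N$, $\pi_2\le2/N^2$ and $\pi_3\le8/N^3$. ∎

We also use the theorem of Marcus, Spielman and Srivastava.

**Theorem 4.3: ([MSS15, Theorem 1.4])** *Let $u_1,\dots,u_m$ be independent finitely supported random vectors with $\mathbf E\|u_i\|^2\le1$ and $\sum_i\mathbf Eu_iu_i^\dagger\le I$. Then $\|\sum_iu_iu_i^\dagger\|\le4$ with positive probability.*

The cited statement assumes that the expectations sum to $I$. Our form follows by adding deterministic vectors of norm at most one.

## 5 Quantum Statistical Query Learning

Here the sources are $\mathrm{Stab}(n)$, and QSQ cost refers to the states $|s\rangle\langle s|$.

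### 5.1 Positive Results

For $x\in V$ let $\mathcal S_{x,\pm}=\{s:\langle P_x\rangle_s=\pm1\}$, and put $\mathtt{Sign}_x=\mathtt{Dec}(\mathcal S_{x,+},\mathcal S_{x,-})$. The query $P_x$ with tolerance $1/2$ solves this problem, so its QSQ cost is at most $4$.

**Lemma 5.1: (Learning Stabilizer States)** *Identifying $\mathrm{Stab}(n)$ has QSQ cost at most $36\cdot2^n$.*

*Proof.* Any subspace of $\mathbb F_2^{2n}$ of dimension $n+1$ meets every $L\in\mathcal L$. Querying its strings with tolerance $1/3$ finds a stabilizer and its sign. A known Clifford unitary then reduces the task to $n-1$ qubits. In total fewer than $2^{n+2}$ queries are made. ∎

### 5.2 No Classical Analog

**Theorem 5.2: (Stabilizer States Have No SQ Analog)** *Let $n$ exceed an absolute constant, let $1\le K\le2^{n/4}$, and let $(p_s)_{s\in\mathrm{Stab}(n)}$ be arbitrary distributions. At least one of the following holds.*

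1. *Some $\mathtt{Sign}_x$ has SQ cost greater than $K$.*
2. *Some decision problem on $\mathrm{Stab}(n)$ is solved by one SQ of tolerance $\Omega(K^{-1/2})$ and has QSQ cost $\Omega(2^n/K^{5/2})$.*

An analog would exclude the first case for some $K=\mathrm{poly}(n)$, and the second case would then contradict Definition 1.1. Taking $K=2^{2n/9}$ shows that, for every encoding, the two costs of some problem differ by a factor $\Omega(2^{2n/9})$.

*Proof.* Assume that the first case fails. Put $\lambda=1/(12K)$ and $\gamma=\sqrt\lambda$.

**A query of large variance:** Suppose that $p_s[\phi]$ has variance greater than $\lambda$ on $\mathcal S_{x,b}$, for some $\phi$, $x$ and $b\in\{\pm\}$. Lemma 2.2 gives two subsets of $\mathcal S_{x,b}$, each of relative density at least $\lambda/16$, that one SQ of tolerance $\gamma/5$ separates.

The set $\mathcal S_{x,b}$ is Clifford equivalent to $|0\rangle\otimes\mathrm{Stab}(n-1)$. By (4.1), every QSQ has variance at most $2/N$ on it. On each of the two subsets, the mean squared deviation from the mean over $\mathcal S_{x,b}$ is thus at most $32/(\lambda N)$. By (2.2), separating them has QSQ cost at least $\lambda N/192$, so the second case holds.

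From now on assume that all these variances are at most $\lambda$.

**Predicting signs from one sample:** Let $p_{x,\pm}$ be the average of $p_s$ over $\mathcal S_{x,\pm}$, and let $\Delta_x$ be the total variation distance between the two averages. Apply (2.2) to $\mathtt{Sign}_x$, with the midpoint of the averages as reference. This gives $K(\lambda+\Delta_x^2)\ge1/6$, so $\Delta_x\ge\gamma$.

Let $\phi_x=\mathrm{sgn}(p_{x,+}-p_{x,-})$ and define
$$F(s,\omega)=\frac1{N-1}\sum_{x\in V}\phi_x(\omega)\langle P_x\rangle_s\in[-1,1].$$
Each $\mathcal S_{x,\pm}$ has density $1/(2(N+1))$. Consequently,
$$\mathbf E_s\mathbf E_{\omega\sim p_s}F(s,\omega)=\mathbf E_{x\in V}\Delta_x\ge\gamma.\tag{5.1}$$
For each fixed $\omega$, Lemma 4.2 gives
$$\mathbf E_sF(s,\omega)^4\le\frac{3N+14N^2}{(N-1)^4}\le\frac{16}{N^2}.\tag{5.2}$$

**Rare events:** Let $\bar p=\mathbf E_sp_s$. On its support put $f_s=p_s/\bar p$, so that $\mathbf E_sf_s(\omega)=1$. Set $B=\gamma^4N^2/256$ and $h_s=\min(f_s,B)$. For each $\omega$, Hölder's inequality and (5.2) give
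$$\mathbf E_s[h_sF]\le(\mathbf E_sh_s)^{3/4}\big(\mathbf E_s[h_sF^4]\big)^{1/4}\le(16B/N^2)^{1/4}=\gamma/2.$$
Subtracting this from (5.1), and using $F\le1$, yields $\mathbf E_s\mathbf E_{\omega\sim\bar p}(f_s-B)_+\ge\gamma/2$.

The events $E_s=\{\omega:f_s(\omega)>B\}$ therefore satisfy
$$\mathbf E_s\,p_s(E_s)\ge\gamma/2,\qquad\bar p(E_s)\le1/B.$$
In particular, $\mathcal G=\{s:p_s(E_s)\ge\gamma/4\}$ has density at least $\gamma/4$.

**The decision problem:** Let $m=\lfloor\gamma B/16\rfloor$. Our range of $K$ ensures $m\ge1$ and $m=\Theta(N^2/K^{5/2})$. View $u_s=|s\rangle\langle s|-I/N$ as a vector of Hilbert–Schmidt norm at most one. By (4.1),
$$m\,\mathbf E_{s\in\mathcal G}\langle O,u_s\rangle^2\le\frac{4m}{\gamma N^2}\|O\|_2^2\le\|O\|_2^2.$$
Theorem 4.3 provides $s_1,\dots,s_m\in\mathcal G$, possibly with repetitions, such that
$$\sum_i\langle O,u_{s_i}\rangle^2\le4\|O\|_2^2\le4N\qquad\text{whenever }\|O\|\le1.\tag{5.3}$$

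Put $E=\bigcup_iE_{s_i}$ and
$$\mathcal A=\{s_1,\dots,s_m\},\qquad\mathcal Y=\{s:p_s(E)\le\gamma/8\}.$$
Since $\bar p(E)\le\gamma/16$, Markov's inequality shows that $\mathcal Y$ has density at least $1/2$. Every $s\in\mathcal A$ has $p_s(E)\ge\gamma/4$. So the query $1_E$ with tolerance $\gamma/20$ solves $\mathtt{Dec}(\mathcal A,\mathcal Y)$.

For the QSQ lower bound, place mass $1/2$ uniformly on the list $(s_i)$ and mass $1/2$ uniformly on $\mathcal Y$. Use the reference $\mathrm{tr}[O]/N$. The mean squared deviation is at most $4N/m$ on the list by (5.3), and at most $2/N\le4N/m$ on $\mathcal Y$ by (4.1). By (2.2), the QSQ cost is at least $m/(24N)=\Omega(N/K^{5/2})$. ∎

## 6 Parametrized Learning Algorithms

### 6.1 Set-Up

Let the ansatz $\Psi$ be any set of $n$-qubit states containing $\mathrm{Stab}(n)$. For a source $x\in V$, the *Pauli loss* is
$$l_x(\psi)=\tfrac12\big(1+\mathrm{tr}[P_x\psi]\big),\qquad\psi\in\Psi.$$
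The problem $\mathtt{Min}$ asks for some $\psi\in\Psi$ with $l_x(\psi)\le1/10$. Identifying $x$ solves $\mathtt{Min}$, since some stabilizer state has loss zero.

### 6.2 Positive Results

**Lemma 6.1: (Learning Pauli Strings)** *Every $L\in\mathcal L$ can be identified from $n+1$ loss queries of tolerance $1/3$. Identifying $V$ has loss query cost $O(2^n)$.*

*Proof.* Choose a joint eigenstate $|s\rangle$ of $L$. Choose $y_1,\dots,y_n$ such that $x\mapsto([x,y_j])_j$ is injective on $L$. For $x\in L$, the losses at $|s\rangle$ and $P_{y_j}|s\rangle$ lie in $\{0,1\}$, and they differ exactly when $[x,y_j]=1$. This proves the first claim.

The set $V$ can be partitioned into $N+1$ members of $\mathcal L$ [BBRV02]. At a joint eigenstate of $L$ the loss is $1/2$ exactly when $x\notin L$. So one query of tolerance $1/5$ per part locates the part containing $x$. ∎

Observables of small trace norm, which include fidelity losses, do admit classical analogs.

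**Corollary 6.2: (Losses of Small Trace Norm)** *Let $(M_s)$ be observables with $\|M_s\|_{\rm tr}\le r$, where $r\ge1$, and allow the query $\langle\psi|M_s|\psi\rangle$ for every pure state $\psi$. If $r$ and $\log|\mathcal S|$ are polynomial in $n$, this oracle has an SQ analog.*

*Proof.* Consider the correlational oracle with $v_s=M_s/r$ and the Hilbert–Schmidt inner product. It answers a loss query using $w=|\psi\rangle\langle\psi|$ and tolerance $\tau/r$.

Conversely, let $w$ be Hermitian with $\|w\|_2\le1$. Deleting its eigenvalues of modulus at most $\tau/2$ changes $\langle v_s,w\rangle$ by at most $\tau/2$. At most $4/\tau^2$ eigenvalues remain, and their moduli sum to at most $2/\tau$. Querying their eigenvectors with tolerance $\tau^2/4$ therefore answers $w$ within $\tau$. Now apply Theorem 3.1. ∎

### 6.3 No Quantum Statistical Analog

**Theorem 6.3: (The Pauli Loss Has No QSQ Analog)** *Let $n$ exceed an absolute constant, let $1\le K\le2^{n/10}$, and let $(\rho_x)_{x\in V}$ be arbitrary states. At least one of the following holds.*

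1. *For some $L\in\mathcal L$, the problem $\mathtt{Min}$ on $L$ has QSQ cost greater than $K$.*
2. *Some $\mathcal A\subseteq V$ can be identified from $O(nK)$ QSQs of tolerance $\Omega(1/(nK^2))$, while $\mathtt{Min}$ on $\mathcal A$ has loss query cost $\Omega\big(2^{n/2}/(nK^3)\big)$.*

By Lemma 6.1, an analog would exclude the first case for some $K=\mathrm{poly}(n)$, and the second case would then give a contradiction. Taking $K=2^{n/18}$ gives a cost ratio of $2^{n/18}/\mathrm{poly}(n)$ for every encoding. The states may be diagonal or tensor powers, so the theorem covers SQs and QSQs on any number of copies.

The proof requires two further lemmas.

**Lemma 6.4: (Minimization Is Non-Trivial)** *The problem $\mathtt{Min}$ is non-trivial along $\mathcal L$.*

*Proof.* Let $U\subseteq V$ have density $\delta\ge2500/\sqrt k$. Put $Q=\sum_{x\in U}P_x$ and $Q_L=\sum_{x\in L\cap U}P_x$. The eigenvalues of $Q_L$ are the numbers $\langle Q\rangle_s$, for the $N$ joint eigenstates $s$ of $L$. By Lemma 4.2,
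$$\mathbf E_L\|Q_L\|^4\le N\,\mathbf E_s\langle Q\rangle_s^4\le N(3\delta N+14\delta^2N^2)\le17\delta^2N^3\le(\delta k/20)^4.$$
The last two steps use $\delta N\ge1$, $\delta^2k\ge2500^2$ and $k\ge7N/8$. Hence $\mathbf E_L\|Q_L\|\le\delta k/20$.

If a state $\psi$ solves $\mathtt{Min}$ for $t$ members of $L\cap U$, then
$$\tfrac9{10}\,t\le\sum_{x\in L\cap U}\big(1-l_x(\psi)\big)\le\tfrac12\big(|L\cap U|+\|Q_L\|\big).$$
The expected maximum of $t$ is thus at most $\frac59\cdot\frac{21}{20}\,\delta k=\frac7{12}\,\delta k$. ∎

Up to powers of $n$, the count in the next lemma also follows from Liu's restricted isometry theorem [Liu11]. Our proof combines matrix multiplicative weights, as in [ACH+18], with sample compression [LW86].

**Lemma 6.5: (Random Pauli Strings)** *Let $x_1,\dots,x_m$ be independent and uniform in $V$, with $m\le\sqrt N$. With probability at least $1-2N^{-6n}$, for every state $\psi$ and every $\tau\in(0,1]$, at most $120n/\tau^2$ indices satisfy $|\mathrm{tr}[P_{x_i}\psi]|\ge\tau$.*

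*Proof.* It suffices to prove the bound $5T$ for each $\tau=2^{-j}$, where $T=6n/\tau^2$. Given $\psi$, let $J$ be the set of indices in question. For $i\in J$ choose $Q_i=\pm P_{x_i}$ with $\mathrm{tr}[Q_i\psi]\ge\tau$.

Put $\beta=\tau/2$, $G_0=0$ and $\omega_t=e^{G_t}/\mathrm{tr}\,e^{G_t}$. As long as some $i\in J$ has $\mathrm{tr}[Q_i\omega_t]<\beta$, set $G_{t+1}=G_t+\beta Q_i$. By the Golden–Thompson inequality, each step multiplies $\mathrm{tr}\,e^{G_t}$ by at most $\cosh\beta+\beta\sinh\beta\le e^{3\beta^2/2}$. Therefore
$$2t\beta^2\le\mathrm{tr}[G_t\psi]\le\ln\mathrm{tr}\,e^{G_t}\le\ln N+\tfrac32t\beta^2.$$
The process thus stops after at most $8\ln N/\tau^2\le T$ steps. Its final state $\omega$ is determined by a sequence of at most $T$ signed indices, and it satisfies $|\mathrm{tr}[P_{x_i}\omega]|\ge\tau/2$ for all $i\in J$.

There are at most $(2m+1)^T\le N^T$ such sequences. Fix one and condition on the strings it uses, which fixes $\omega$. Since $\sum_{x\in V}\mathrm{tr}[P_x\omega]^2\le N-1$, each unused index meets the threshold $\tau/2$ independently with probability at most $p=4/(\tau^2N)$. The probability that at least $4T$ unused indices do so is at most
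$$\big(emp/(4T)\big)^{4T}\le N^{-2T}.$$
Hence, except with probability $N^{-T}$, we have $|J|\le5T$ for every $\psi$. Summing over $j\ge0$ completes the proof. ∎

***Proof of* Theorem 6.3:** Assume that the first case fails. By Lemmas 4.1 and 6.4, Theorem 2.3 applies to $\mathtt{Min}$ with $k=N-1$. For large $n$ we have $1\le m\le\sqrt N$ and $\eta/8>2N^{-6n}$. So some list $x_1,\dots,x_m$ satisfies the conclusions of both Theorem 2.3 and Lemma 6.5. It contains a set $\mathcal A$ of size $\Omega(\sqrt N/K^3)$ that can be identified with the stated QSQ resources.

Let $\mu$ be uniform on $\mathcal A$. A solution $\psi$ for $x$ has $|\mathrm{tr}[P_x\psi]|\ge4/5$. By Lemma 6.5, for large $n$,
$$\mathtt{triv}(\mathtt{Min},\mu)\le200n/|\mathcal A|\le1/2.$$
The same lemma shows that, for any $\psi$ and $\tau$, at most $30n/\tau^2$ members of $\mathcal A$ satisfy $|l_x(\psi)-1/2|>\tau$. Applying (2.1) with $g=1/2$, every loss query algorithm for $\mathtt{Min}$ on $\mathcal A$ has
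$$\frac q{\tau^2}\ge\frac{|\mathcal A|}{180n}=\Omega\Big(\frac{2^{n/2}}{nK^3}\Big).\qquad∎$$
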